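\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\operatorname{ind}^-}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\widetilde O}

\title{Exact Morse index and determinant of integer block Jacobi matrices via compressed Green matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the index formula of Baranzini and Beschastnyi to block Jacobi matrices with singular off-diagonal blocks. The new formula can be evaluated along any tree decomposition and also gives the nullity and the determinant. For a symmetric integer block Jacobi matrix with $N$ diagonal blocks of order $n$ and $b$-bit entries, a Las Vegas algorithm evaluates it exactly in $\Ot(n^\omega Nb)$ expected bit operations, where $\omega>2$ is any fixed feasible exponent of matrix multiplication. Up to logarithmic factors, this is the cost of one block elimination in which the numbers never grow. We give applications to degenerate control problems and to planar graphs.
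\end{abstract}

\section{Introduction}
\subsection{Motivation}

This paper is about the exact computation of the negative inertia index $\ind\I$, the nullity and the determinant of a block Jacobi matrix
\begin{equation}\label{eq:jacobi}
\I=\begin{pmatrix}
S_1&R_1&&\\
R_1^t&S_2&\ddots&\\
&\ddots&\ddots&R_{N-1}\\
&&R_{N-1}^t&S_N
\end{pmatrix}.
\end{equation}
All blocks are real of order $n$, and the $S_k$ are symmetric.

Suppose for a moment that every $R_k$ is invertible, and put $R_0=0$. Let $X_k$ solve $R_{k-1}^tX_{k-1}+S_kX_k+R_kX_{k+1}=0$ with $X_0=0$ and $X_1=1$. By viewing $\I$ as the cost of a linear quadratic regulator (LQR) problem, Baranzini and Beschastnyi \cite[Theorem 1 and Corollary 1]{BB} proved that
\begin{equation}\label{eq:BB}
\ind\I=\sum_{k=1}^N\Big(\ind\big(X_k^t(S_kX_k+R_{k-1}^tX_{k-1})\big)+\dim\ker X_k\Big).
\end{equation}
In their notation, $X_k$ is $\Phi_k^3$ and the first matrix is $\mathcal Q_k^\perp$. They also expressed $\det\I$ through the same flow.

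Related oscillation theorems can be found in \cite{DES,SBU}, and a class of singular couplings is treated in \cite{SB}. Berkolaiko, Fillman and Sims \cite{BFS} recently obtained a formula of this type on trees, again for invertible couplings. On the algorithmic side, the inertia of a symmetric matrix of order $m$ with a tree decomposition of width $w$ can be found in $O(mw^2)$ field operations \cite{FHT}, and even in $O(mw^{\omega-1})$ \cite{Sol}. For \eqref{eq:jacobi} the latter count is $O(n^\omega N)$.

A count of field operations does not measure the cost of an exact answer. If the entries of $\I$ are $b$-bit integers, the numbers in \eqref{eq:BB} have up to about $nNb$ bits, and direct evaluation gives the bound $\Ot(n^{\omega+1}N^2b)$. The square is unavoidable in this approach: for $n=1$, $S_k=3$ and $R_k=-1$, the term $X_k$ is the Fibonacci number $F_{2k}$. Multiplying transfer matrices along a balanced tree, a standard device, gives the determinant in $\Ot(n^{\omega+1}Nb)$ bit operations. But it requires invertible $R_k$, and it skips most of the $X_k$ needed in \eqref{eq:BB}. The dense determinant algorithm of \cite{St05} takes $\Ot(n^\omega N^\omega b)$ bit operations.

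We remove the invertibility assumption from \eqref{eq:BB}. For integer matrices, and using randomization, we also remove the whole factor $nN$ caused by the growth of the numbers, up to logarithms. The resulting bound is $\Ot(n^\omega Nb)$. We know of no earlier bound of this order, even for the determinant of a positive definite block Jacobi matrix.

\subsection{Main results}

We identify a symmetric matrix $M$ with the form $M(z)=\langle Mz,z\rangle$. Let $J$ be the inclusion of a coordinate subspace. If the equation $MF=J$ has a solution, we call
$$G=J^tF$$
the \emph{Green matrix} of $M$ on these coordinates. It is symmetric and independent of $F$, because $MF'=J$ implies $J^tF=F'^tMF=F'^tJ$. The matrix $M$ is allowed to be singular.

A \emph{tree decomposition} of a symmetric matrix $\I$ of order $m$ is a rooted tree with a \emph{bag} $\Omega_v\subseteq\{1,\dots,m\}$ at each node $v$. The nodes whose bags contain a given index must form a non-empty subtree, and if $\I_{ij}\ne0$, then some bag must contain both $i$ and $j$. Assigning each symmetric pair of entries to one such bag, we write
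$$\I(x)=\sum_vW_v(x|_{\Omega_v}).$$
Let $\partial_v$ be the intersection of $\Omega_v$ with the bag of the parent of $v$. At the root it is empty.

Going from the leaves to the root, choose a \emph{shift} $\theta_v\in\R$ at each node and set
\begin{equation}\label{eq:Mv}
\begin{split}
M_v(x,\lambda)={}&W_v(x)+\theta_v\|x|_{\partial_v}\|^2\\
&+\sum_{c}\Big(2\langle\lambda_c,x|_{\partial_c}\rangle-\theta_c\|x|_{\partial_c}\|^2-G_c(\lambda_c)\Big).
\end{split}
\end{equation}
Here $c$ runs over the children of $v$, $x\in\R^{\Omega_v}$ and $\lambda_c\in\R^{\partial_c}$. The shift $\theta_v$ is \emph{admissible} if $M_v$ has a Green matrix on the coordinates $x|_{\partial_v}$. This Green matrix is the matrix $G_v$ passed to the parent.

\begin{thm}\label{thm:formula}
Let $\I$ be any real symmetric matrix with a tree decomposition. At each node $v$, whatever admissible shifts were chosen before, all but at most $|\partial_v|$ values of $\theta_v$ are admissible. For every admissible choice,
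\begin{gather*}
\ind\I=\sum_v\big(\ind M_v-|\partial_v|\big),\qquad
\dim\ker\I=\sum_v\dim\ker M_v,\\
\det\I=\prod_v(-1)^{|\partial_v|}\det M_v.
\end{gather*}
\end{thm}

These identities are elementary. Our main theorem concerns the cost of evaluating them. Fix $\omega\in(2,3]$ such that matrices of order $q$ over a commutative ring can be multiplied in $O(q^\omega)$ ring operations; one may take $\omega=2.38$ \cite{CW}. An integer matrix has \emph{length} at most $b$, where $b\ge1$, if its entries are smaller than $2^b$ in absolute value. The symbol $\Ot$ hides factors polylogarithmic in the dimensions and the length. A \emph{Las Vegas} algorithm uses random bits, but its answer is always correct.

\begin{thm}\label{thm:cost}
There is a Las Vegas algorithm which computes $\ind\I$, $\dim\ker\I$ and $\det\I$ for every integer matrix \eqref{eq:jacobi} of length at most $b$ in an expected number
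$$\Ot(n^\omega Nb)$$
of bit operations. More generally, the expected cost is $\Ot(mw^{\omega-1}b)$ for a symmetric integer matrix of order $m$ and length at most $b$, given by its non-zero entries together with a tree decomposition with $O(m)$ bags of size at most $w\le m$.
\end{thm}

Nothing is assumed about the ranks of the blocks or the distance of the spectrum from zero. Notice that a single Green matrix of \eqref{eq:jacobi} has on the order of $n^2$ entries with up to about $nNb$ bits each. So for $\omega<3$ the algorithm cannot afford to write it down. The main step of the proof stores it in $\Ot(n^2Nb)$ bits, in a form on which the recursion can continue.

To compare Theorem~\ref{thm:formula} with \eqref{eq:BB}, process the blocks of \eqref{eq:jacobi} from left to right. Put $R_0=G_0=0$, $\theta_0=0$ and
$$
M_k=\begin{pmatrix}S_k+\theta_k&R_{k-1}^t&0\\R_{k-1}&-\theta_{k-1}&1\\0&1&-G_{k-1}\end{pmatrix},\qquad 1\le k\le N.
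$$
Let $G_k$ be the Green matrix of $M_k$ on the first $n$ coordinates. It exists for all but at most $n$ values of $\theta_k$.

\begin{cor}\label{cor:path}
For arbitrary $R_k$ and any such shifts,
\begin{equation}\label{eq:path}
\ind\I=\sum_{k=1}^N\Big(\ind(G_k-\theta_kG_k^2)+\dim\ker G_k\Big).
\end{equation}
If $R_1,\dots,R_{N-1}$ are invertible, then \eqref{eq:path} agrees with \eqref{eq:BB} term by term.
\end{cor}

\begin{remark}
Let $\I$ be as in Theorem~\ref{thm:cost} and let $\lambda^*=a/a'$, where $a$ and $a'>0$ are $b$-bit integers. Applying the theorem to $a'\I-a$ gives the number of eigenvalues below $\lambda^*$ and the multiplicity of $\lambda^*$, within the same bound.
\end{remark}

Several ingredients come from earlier work. Gluing formulas for the Morse index on graphs appear in \cite{ABB}. Our shifts are a discrete version of the Robin maps of \cite{BCLS}. We rely on the outer product form of an inverse, introduced by Storjohann \cite{St15} and computed in matrix multiplication time by Birmpilis, Labahn and Storjohann \cite{BLS}. Trading long entries for extra dimensions is known as partial linearization, see \cite{BLS}, and the matrix $T$ of Lemma~\ref{lem:gadget} is the gadget basis of Micciancio and Peikert \cite{MP}. Our contribution is the compression in Lemma~\ref{lem:compress} and its combination with a recursion whose matrices can be kept bounded.

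Section~\ref{sec:green} describes how a Green matrix depends on the shift. Theorem~\ref{thm:formula} and Corollary~\ref{cor:path} are proved in Section~\ref{sec:formula}. Section~\ref{sec:compress} develops the compression, and Section~\ref{sec:cost} proves Theorem~\ref{thm:cost}. Applications are collected in Section~\ref{sec:appl}.

\section{Green matrices and Lagrange multipliers}\label{sec:green}

We begin with a classical lemma, see for instance \cite{CC}. A \emph{hyperbolic plane} is the form $2\lambda y$ on $\R^2$. It has index $1$ and determinant $-1$.

\begin{lemma}\label{lem:mult}
Let $W$ be a quadratic form and let $D$ be a matrix with $\nu$ rows and rank $\rho$. Then $L(z,\lambda)=W(z)+2\langle\lambda,Dz\rangle$ is congruent to the direct sum of $W|_{\ker D}$, $\rho$ hyperbolic planes and a zero form of dimension $\nu-\rho$.

Suppose moreover that $\rho=\nu$ and that $z\mapsto(z',Dz)$ is a change of coordinates of determinant $\pm1$. Then the congruence can be chosen to have determinant $\pm1$, with $z'$ as the coordinates of the first summand.
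\end{lemma}

\begin{proof}
After a linear change of $\lambda$, the last $\nu-\rho$ rows of $D$ vanish, and the corresponding multipliers give the zero form. So assume $\rho=\nu$ and use coordinates $(z',y)$ with $y=Dz$. We have $W(z',y)=W(z',0)+2\langle f(z',y),y\rangle$ for a linear map $f$. The substitution $\lambda'=\lambda+f(z',y)$ has determinant one and gives $L=W(z',0)+2\langle\lambda',y\rangle$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $Y=\begin{pmatrix}A&B\\B^t&S\end{pmatrix}$ be symmetric, with $S$ of order at most $r$, where $r\geq1$. Let $J$ be the inclusion of the second group of coordinates. Denote by $G$ the Green matrix of $Y+\theta JJ^t$ on these coordinates.
\begin{enumerate}
\item[(i)] $G$ exists for all but at most $r$ values of $\theta$.
\item[(ii)] For at least half of the values $\theta\in\{1,\dots,4r\}$, it exists and has operator norm $\|G\|\le1$.
\item[(iii)] Whenever $G$ exists, $\ind Y-\ind A=\ind(G-\theta G^2)+\dim\ker G$.
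\end{enumerate}
\end{lemma}

\begin{proof}
Let $A^+$ be the pseudoinverse of $A$, and put
$$\mathcal V=\{x:Bx\in\im A\}=(B^t\ker A)^\perp.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $H=\Pi(S-B^tA^+B)|_{\mathcal V}$. Consider the system
$$Ay+Bx=0,\qquad B^ty+(S+\theta)x=f.$$
The first equation says that $x\in\mathcal V$ and $y=-A^+Bx+y_0$ with $y_0\in\ker A$. The vector $B^ty_0$ ranges over $\mathcal V^\perp$. Hence the second equation can be satisfied precisely when $(H+\theta)x=\Pi f$. It follows that $G$ exists if and only if $H+\theta$ is invertible, and then
$$G=(H+\theta)^{-1}\Pi.$$
This proves (i). Each eigenvalue of $-H$ is at distance less than $1$ from at most two integers, which proves (ii).

Completing the square shows that $Y$ is congruent to the direct sum of $A|_{\im A}$ and the form
$$(x,y_0)\mapsto(S-B^tA^+B)(x)+2\langle y_0,Bx\rangle,\qquad y_0\in\ker A.$$
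By Lemma~\ref{lem:mult}, the latter has index $\ind H+\dim\mathcal V^\perp$. Since $G-\theta G^2=H(H+\theta)^{-2}\Pi$ and $\ker G=\mathcal V^\perp$, we obtain (iii).
\end{proof}

\section{Recursive formulas for singular couplings}\label{sec:formula}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The claim on admissible shifts is Lemma~\ref{lem:shift}(i), and is trivial when $\partial_v=\emptyset$. For the formulas, we decompose one quadratic form in two ways.

Give each node its own variable $x_v\in\R^{\Omega_v}$. For a node $v$ with parent $\hat v$, put $y_v=x_{\hat v}|_{\partial_v}-x_v|_{\partial_v}$. Define
$$
L=\sum_vW_v(x_v)+\sum_{v\ne\mathrm{root}}\Big(\theta_v\|x_v|_{\partial_v}\|^2-\theta_v\|x_{\hat v}|_{\partial_v}\|^2+2\langle\lambda_v,y_v\rangle\Big).
$$
The \emph{top node} of an index $i$ is the node closest to the root whose bag contains $i$. Let $x\in\R^m$ collect the values of the indices at their top nodes. If $i\in\Omega_v$, then either $v$ is the top node of $i$, or $i\in\partial_v$. Hence the map $(x_v)_v\mapsto(x,(y_v)_v)$ is triangular with diagonal entries $\pm1$. When all $y_v$ vanish, we have $x_v=x|_{\Omega_v}$ for all $v$, and $L=\I(x)$. By Lemma~\ref{lem:mult}, a congruence of determinant $\pm1$ takes $L$ to the direct sum of $\I$ and $\sum_v|\partial_v|$ hyperbolic planes.

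Now let $z_v$ consist of $x_v$ and the multipliers $\lambda_c$ of the children of $v$. Let $J_v^tz_v=x_v|_{\partial_v}$, and choose $F_v$ with $M_vF_v=J_v$. Comparison with \eqref{eq:Mv} gives
$$
L=\sum_v\Big(M_v(z_v)-2\langle J_v\lambda_v,z_v\rangle+G_v(\lambda_v)\Big)=\sum_vM_v(z_v-F_v\lambda_v),
$$
where the terms with $\lambda_v$ are absent at the root. Since $\lambda_v$ is a part of $z_{\hat v}$, the substitution $z_v\mapsto z_v-F_v\lambda_v$ is triangular with unit diagonal. So a congruence of determinant one takes $L$ to $\bigoplus_vM_v$. Comparing the index, the nullity and the determinant of the two decompositions proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Let $\I_k$ be the principal submatrix on the first $k$ blocks, and let $J$ be the inclusion of block $k$. Decompose $\I_k+\theta_kJJ^t$ along the path $1,\dots,k$ rooted at $k$. The $j$-th bag consists of blocks $j-1$ and $j$, the first one consists of block $1$ alone, and the term $\theta_kJJ^t$ is assigned to the root. The forms \eqref{eq:Mv} are then $M_1,\dots,M_k$, apart from a decoupled hyperbolic summand in $M_1$.

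Both congruences of the previous proof preserve the coordinates of the root bag. The existence and the value of a Green matrix are unaffected by congruences which preserve the selected coordinates, and by direct summands which do not involve them. Thus $G_k$ is the Green matrix of $\I_k+\theta_kJJ^t$ on block $k$. By Lemma~\ref{lem:shift}(iii), the $k$-th term of \eqref{eq:path} is $\ind\I_k-\ind\I_{k-1}$, and the sum telescopes.

Suppose that the couplings are invertible, and put $E_k=(S_k+\theta_k)X_k+R_{k-1}^tX_{k-1}$. The matrix $\I_k+\theta_kJJ^t$ maps the block column $(X_1,\dots,X_k)$ to $JE_k$, so $X_k=G_kE_k$. If $E_k\xi=0$, then $X_k\xi=0$ and hence $X_{k-1}\xi=0$. Solving the recurrence backwards gives $\xi=0$. Thus $E_k$ is invertible, $\dim\ker X_k=\dim\ker G_k$, and
\[
E_k^t(G_k-\theta_kG_k^2)E_k=X_k^t(S_kX_k+R_{k-1}^tX_{k-1}).\qedhere
\]
\end{proof}

\section{Compression of rational matrices}\label{sec:compress}

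From now on, all algorithms are Las Vegas, and \emph{time} means the expected number of bit operations, with fast integer arithmetic. We use the following result, which is the outer product adjoint formula of \cite{BLS}.

\begin{fact}[Birmpilis, Labahn, Storjohann]
Let $C$ be a non-singular integer matrix of order $q$ and length at most $d$. In time $\Ot(q^\omega d)$ one can compute its invariant factors $s_1,\dots,s_q$, ordered so that $s_{j+1}\mid s_j$, and vectors $a_j,a_j'\in\{0,\dots,s_j-1\}^q$ such that
$$C^{-1}\equiv\sum_{j=1}^q\frac{a_j(a_j')^t}{s_j}\pmod 1.$$
\end{fact}

Here $s_1\cdots s_q=|\det C|$, and congruence modulo $1$ means that the difference is an integer matrix.

We also use standard modular tools. Over $\mathbb F_p$, a row basis, a determinant and an inverse can be found in $O(q^\omega)$ field operations \cite{IMH}. Newton iteration lifts an inverse modulo $p$ to one modulo $p^k$ in time $\Ot(q^\omega k\log p)$. A non-zero integer with $h$ bits has at most $h$ prime factors. So a random prime among the first $2h$ odd primes fails to divide it with probability at least $1/2$. These primes have $O(\log 2h)$ bits and can be listed in time $\Ot(h)$.

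A \emph{realization} of a rational matrix $X$ is an integer matrix
\begin{equation}\label{eq:real}
\mathsf X=\begin{pmatrix}C&V\\U&Z\end{pmatrix}\quad\text{such that}\quad X=Z-UC^{-1}V.
\end{equation}
The \emph{pivot} $C$ is square and non-singular, possibly empty. The \emph{order} of $\mathsf X$ is the larger of its two dimensions, and its \emph{height} is $\log_2|\det C|$. We speak of a \emph{$(q,d)$-realization} if the order is at most $q$ and the length is at most $d$. By Hadamard's inequality, every minor of such a matrix has $O(q(d+\log q))$ bits.

Two rules will be used repeatedly.
\begin{enumerate}
\item[(R1)] Submatrices of $X$, and matrices $aX+W$ with $a$ and $W$ integer, have realizations with pivot $C$. The transpose has one with pivot $C^t$. A block matrix assembled from realized matrices has a realization whose pivot is the direct sum of their pivots, so that the heights add.
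\item[(R2)] If a principal submatrix $X_{II}$ is non-singular, then $\mathsf X$ also realizes the Schur complement $X/X_{II}$, by the quotient property of Schur complements. The new pivot is obtained by adjoining the rows and columns $I$ to $C$. Its determinant is $\det C\det X_{II}$.
\end{enumerate}

Part (ii) of the next lemma is the zero test for Schur complements of \cite{St09}.

\begin{lemma}\label{lem:basic}
Given a $(q,d)$-realization of $X$, one can do the following in time $\Ot(q^\omega d)$:
\begin{enumerate}
\item[(i)] compute $\det X$, if $X$ is square and non-singular;
\item[(ii)] decide whether $X=0$;
\item[(iii)] if $X$ is symmetric, find $I$ such that $|I|=\rank X$ and $X_{II}$ is non-singular.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\det X=\det\mathsf X/\det C$. The Fact gives the absolute values of both determinants. Each sign is found by reduction modulo an odd prime which does not divide that determinant.

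(ii) Apply (i) to $\begin{pmatrix}1&X\\-X^t&1\end{pmatrix}$. Its determinant is $\det(1+X^tX)\ge1$, with equality exactly when $X=0$.

(iii) Choose a random prime $p\nmid\det C$ and a row basis $I$ of $X$ modulo $p$. By symmetry, $I$ is also a column basis. So $X_{II}$ is non-singular modulo $p$, and hence over $\mathbb Q$. Test whether $X/X_{II}=0$, and repeat if it is not. The test succeeds unless $p$ divides $\det C\det X_{I_0I_0}$, where $I_0$ is any fixed correct answer. This integer is a non-zero minor of $\mathsf X$. Drawing $p$ from $O(q(d+\log q))$ primes therefore gives a bounded expected number of attempts.
\end{proof}

Next we represent a rank one fraction modulo $1$ by matrices with short entries.

\begin{lemma}\label{lem:gadget}
Let $\beta=2^e$, and let $\sigma\ge1$ be an integer with $\ell\le\beta/2$ digits in base $\beta$. Let $\xi,\eta\in\{0,\dots,\sigma-1\}^r$. In time $\Ot((r+\ell)\ell e)$ one can compute integer matrices $U$, $T$, $V$ of sizes $r\times\ell$, $\ell\times\ell$, $\ell\times r$, with entries at most $\beta^2$ in absolute value, such that
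$$|\det T|=\sigma,\qquad UT^{-1}V\equiv\frac{\xi\eta^t}{\sigma}\pmod1.$$
Moreover, the entries of $U$ lie in $[0,\beta)$ and those of $T^{-1}V$ lie in $[0,1)$.
\end{lemma}

\begin{proof}
Let $g=(1,\beta,\dots,\beta^{\ell-1})^t$, and let $U$ be the matrix of digits of $\xi$, so that $\xi=Ug$. Write $\sigma=\sum_i\delta_i\beta^i$ in base $\beta$ and set
$$
T=\begin{pmatrix}\beta&-1&&\\&\ddots&\ddots&\\&&\beta&-1\\\delta_0&\cdots&\delta_{\ell-2}&\delta_{\ell-1}\end{pmatrix}.
$$
Then $Tg=(0,\dots,0,\sigma)^t$. Replacing the first column of $T$ by $Tg$ does not change the determinant, so $|\det T|=\sigma$.

Let $Y$ be the entrywise fractional part of $g\eta^t/\sigma$, and put $V=TY$. This is an integer matrix, because $Tg/\sigma$ is an integer vector. Also $UY\equiv Ug\eta^t/\sigma=\xi\eta^t/\sigma$ modulo $1$.

It remains to compute $V$ without forming $Y$. Number the rows from $0$. For $i<\ell-1$, the entry $V_{ij}=\beta Y_{ij}-Y_{i+1,j}$ is the $(i+1)$-st digit of the fraction $\eta_j/\sigma$. The last entry $V_{\ell-1,j}=\sum_i\delta_iY_{ij}$ is an integer in $[0,\ell\beta)$. Truncating each $Y_{ij}$ to two digits changes this sum by less than $\ell/\beta\le1/2$, so it can be recovered by rounding. All the digits needed for column $j$ come from the single quotient $\lfloor\beta^{\ell+1}\eta_j/\sigma\rfloor$.
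\end{proof}

We can now prove the main lemma. The size of its output depends only on the height and on the dimension of the realized matrix. Equally important, the height does not increase. A loss of a constant factor at each level of a balanced tree would cost a power of $N$.

\begin{lemma}\label{lem:compress}
Suppose that we are given a $(q,d)$-realization of height $h$ of a square matrix $X$ of order at most $r$, where $1\le r\le q$. There is an algorithm running in time $\Ot(q^\omega(d+h/r))$ which either reports failure or returns a realization of $X$ with
$$\text{order}\le4r,\qquad\text{height}\le h,\qquad\text{length}=O(h/r+\log2r).$$
It does not fail if $\|X\|\le1$.
\end{lemma}

\begin{proof}
Padding $X$ with zeros, we may assume that it has order $r$. Use the notation \eqref{eq:real} and apply the Fact to $C$. If there are fewer than $r$ invariant factors, append factors equal to $1$. Put
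$$s=s_r,\qquad\sigma_j=s_j/s\quad(j\le r),\qquad e=\lceil h/r\rceil+\lceil\log_24r\rceil,\qquad\beta=2^e.$$
Since $s^r\le s_1\cdots s_r\le2^h$, we have $s\le\beta$. If $\sigma_j$ has $\ell_j$ digits in base $\beta$, then
$$\ell:=\sum_{j\le r}\ell_j\le r+h/e\le2r\le\beta/2.$$

\emph{The fractional part.} For $j>r$ the factor $s_j$ divides $s$. Therefore
$$sX\equiv\sum_{j\le r}\frac{\xi_j\eta_j^t}{\sigma_j}\pmod1,$$
where $\xi_j$ and $\eta_j$ are the residues of $-Ua_j$ and $V^ta_j'$ modulo $\sigma_j$. To compute the $\xi_j$, reduce each $a_j$ modulo $\sigma_j$ and split it into $\ell_j$ vectors of digits. Multiply $U$ by all these $\ell\le 2r$ vectors at once, then recombine and reduce. The $\eta_j$ are found in the same way. This takes time $\Ot(q^\omega(d+e))$.

Apply Lemma~\ref{lem:gadget} to each summand, obtaining $U_j,T_j,V_j$. Let $T=\bigoplus_jT_j$. Let $U'$ be the block row of the $U_j$ and $V'$ the block column of the $V_j$. Then
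\begin{equation}\label{eq:Z}
Z':=sX-U'T^{-1}V'
\end{equation}
is an integer matrix. If $\|X\|\le1$, its entries are at most $s+\ell\beta\le\beta^2$ in absolute value.

\emph{The integer part.} We have
\begin{equation}\label{eq:height}
s^r|\det T|=s_1\cdots s_r,
\end{equation}
and this number divides $\det C$. Choose a prime $p\nmid\det C$ with $O(\log(h+2))$ bits, and the least $k$ with $p^k>2\beta^2$. Both $C$ and $T$ are invertible modulo $p^k$. Hence \eqref{eq:Z} can be evaluated modulo $p^k$ in time $\Ot(q^\omega(d+e))$. Let $Z''$ be the lift of the result with entries in $[-\beta^2,\beta^2]$, and report failure if there is none. If $\|X\|\le1$, then $Z''=Z'$.

\emph{The output.} The matrix
$$
\left(\begin{array}{cc|c}T&0&V'\\-U'&s1_r&Z''\\\hline0&-1_r&0\end{array}\right)
$$
is a realization of $X''=(Z''+U'T^{-1}V')/s$. Its order is $\ell+2r\le4r$ and its length is at most $2e+1$. By \eqref{eq:height}, its height is at most $h$. Test whether $X-X''=0$ by Lemma~\ref{lem:basic}(ii); the difference has a realization whose pivot is the direct sum of the two pivots. Return the new realization if the test succeeds, and report failure otherwise.
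\end{proof}

The matrix $C$ may be very badly conditioned. This does no harm, since the integer part is computed modulo $p^k$ and only the bound on $X$ itself is used. For Green matrices, that bound is supplied by the shifts.

\begin{lemma}\label{lem:trial}
Suppose that we are given a $(q,d)$-realization of height $h$ of a symmetric matrix $Y$, and the inclusion $J$ of at most $r$ coordinates, where $1\le r\le q$. There is a procedure, called a \emph{trial}, which runs in time $\Ot(q^{\omega+1}d/r)$. It either reports failure, or returns $\theta\in\{1,\dots,4r\}$ and a realization of the Green matrix $G$ of $M=Y+\theta JJ^t$ with
$$\text{order}\le4r,\qquad\text{height}\le h',\qquad\text{length}=O(h'/r+\log2r).$$
Here $h'=h+\log_2|\det M_{II}|$ for a non-singular principal submatrix $M_{II}$, possibly empty, and $h'=O(q(d+\log q))$. With probability at least $1/2$, the trial succeeds and $\|G\|\le1$.
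\end{lemma}

\begin{proof}
Draw $\theta$ uniformly and apply Lemma~\ref{lem:basic}(iii) to $M$. Let $I'$ be the complement of $I$. The Schur complement of $M_{II}$ in $\begin{pmatrix}M&J\\J^t&0\end{pmatrix}$ is
$$
\begin{pmatrix}0&E\\E^t&-J_I^tM_{II}^{-1}J_I\end{pmatrix},\qquad E=J_{I'}-M_{I'I}M_{II}^{-1}J_I,
$$
where the subscripts of $J$ select rows. The columns $I$ span $\im M$. So $MF=J$ is solvable if and only if $E=0$, and in that case $G=J_I^tM_{II}^{-1}J_I$.

Test whether $E=0$, and report failure if it is not. Otherwise (R1) and (R2) give a realization of $G$ of order at most $2q$, length $O(d+\log q)$ and height $h'$. Hadamard's inequality bounds $h'$. Now apply Lemma~\ref{lem:compress}. The probability estimate is Lemma~\ref{lem:shift}(ii).
\end{proof}

\section{Proof of the complexity bound}\label{sec:cost}

The matrices $M_v$ will be available only through realizations, so we first need the index of a realized matrix. We obtain it by using Lemma~\ref{lem:shift} once more, inside the matrix. This step is the reason for requiring $\omega>2$.

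\begin{lemma}\label{lem:index}
Given a $(q,d)$-realization of a symmetric matrix $X$, one can compute $\ind X$ in time $\Ot(q^\omega d)$.
\end{lemma}

\begin{proof}
We may assume $d\ge\log_2q$. Let $K\ge16$ be an integer constant, to be fixed below. If $q<K$, compute $X$ explicitly and diagonalize it by congruence over $\mathbb Q$. This takes time $\Ot(d)$.

Otherwise put $r=\lceil q/K\rceil\le2q/K$, and split the coordinates of $X$ into at most $K$ groups of sizes $r_j\le r$. Let $X^{(j)}$ be the principal submatrix on the first $j$ groups. Run trials on $X^{(j)}$ and its last group until one succeeds. The expected number of trials is at most two. We obtain $\theta>0$ and a Green matrix $G$. By Lemma~\ref{lem:shift}(iii), the increment of the index is the number of eigenvalues of $G$ outside $(0,1/\theta]$, that is,
$$\ind X^{(j)}-\ind X^{(j-1)}=r_j-\ind(-G)+\ind(1-\theta G).$$
By Lemma~\ref{lem:trial} and (R1), both matrices on the right have $(8q/K,\gamma Kd)$-realizations, where $\gamma\ge1$ is an absolute constant. We compute their indices recursively.

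One call thus takes time $\Ot(q^\omega d)$ and generates at most $2K$ further calls. Since $\omega>2$, we can fix $K$ so that
$$2K\cdot(8/K)^\omega\cdot\gamma K\le\tfrac12.$$
At depth $i$ there are at most $(2K)^i$ calls, with parameters $q_i=(8/K)^iq$ and $d_i=(\gamma K)^id$, and
$$(2K)^iq_i^\omega d_i\le2^{-i}q^\omega d.$$
The depth is $O(\log q)$. Hence $d_i\le q^{O(1)}d$, and the hidden factors stay polylogarithmic in $qd$. Summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For \eqref{eq:jacobi} we have $m=nN$, and consecutive pairs of blocks form bags of size $2n$ (for $N=1$, take a single bag). So it is enough to prove the general statement.

\emph{Balancing the tree.} By duplicating bags, arrange that every node has at most two children. Let the weight of a node be the number of indices for which it is the top node. Going up from the leaves, cut off a connected cluster whenever the accumulated weight reaches $w$. This gives at most $m/w+1$ clusters, each of weight less than $3w$. An index occurring in a cluster either has its top node there or belongs to the highest bag of the cluster. Contracting the clusters therefore gives a decomposition with $O(m/w)$ bags of size at most $4w$.

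By \cite{BH}, a tree with $\tau$ vertices has a rooted binary tree decomposition with $O(\tau)$ nodes, depth $O(\log2\tau)$ and bags of at most six vertices, which can be found in time $\Ot(\tau)$. Apply this to the contracted tree, and replace each of its vertices by the corresponding set of indices. After multiplying $w$ by $24$, we have a binary decomposition of $\I$ with $O(m/w)$ nodes, depth $O(\log2m)$ and bags of size at most $w$. Assign $\I_{ij}$ to the lower of the top nodes of $i$ and $j$. These preparations take time $\Ot(mwb)$.

Let $\tau_v$ be the number of nodes in the subtree rooted at $v$. By the bound on the depth,
\begin{equation}\label{eq:sum}
\sum_v\tau_v=O\big((m/w)\log2m\big).
\end{equation}

\emph{The recursion.} Put $b'=b+\log_22w$. At every node we construct an admissible shift $\theta_v\in\{1,\dots,4w\}$ with $\|G_v\|\le1$, and a realization of $G_v$ with
\begin{equation}\label{eq:inv}
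\text{order}\le4w,\qquad\text{height}\le\gamma_1wb'\tau_v,\qquad\text{length}\le\gamma_2b'\tau_v,
\end{equation}
where $\gamma_1$ and $\gamma_2$ are absolute constants.

Suppose that this has been done for the children of $v$. Let $Y_v$ be the form \eqref{eq:Mv} without the term containing $\theta_v$. It has order at most $3w$. By (R1), it has a realization of order at most $11w$, length $O(b'\tau_v)$ and height at most $\gamma_1wb'(\tau_v-1)$.

Run trials on $Y_v$ and the coordinates $\partial_v$, with $q=11w$ and $r=w$. Accept the result of a successful trial if $\ind(1+G)=\ind(1-G)=0$, that is, if $\|G\|\le1$. We check this by Lemma~\ref{lem:index}. The expected number of trials is at most two.

The Green matrices of the children have norm at most one. So in every trial the entries of $M_v$ are at most $2^b+12w$ in absolute value, however long their denominators are. By Hadamard's inequality, all minors of $M_v$ are at most $2^{\gamma_1wb'}$ in absolute value, for a suitable absolute constant $\gamma_1$. The number $h'$ of Lemma~\ref{lem:trial} therefore satisfies
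$$h'\le\gamma_1wb'(\tau_v-1)+\gamma_1wb'=\gamma_1wb'\tau_v.$$
The length of the output is $O(h'/w+\log2w)$, regardless of the length of the input. This determines $\gamma_2$ and proves \eqref{eq:inv} at $v$.

\emph{Collecting the terms.} From the realization of $M_v$, Lemmas~\ref{lem:basic} and~\ref{lem:index} give its rank, its index and its determinant. All the work at $v$ takes time $\Ot(w^\omega b\tau_v)$. By \eqref{eq:sum}, the total is $\Ot(mw^{\omega-1}b)$.

Theorem~\ref{thm:formula} now gives the index and the nullity of $\I$. The fraction $\det M_v$ has $O(wb'\tau_v)$ bits, so all these fractions together have $\Ot(mb)$ bits. Two balanced products and one division give $\det\I$ in time $\Ot(mb)$.

Every random choice was verified before its result was accepted, so the answer is always correct.
\end{proof}

\begin{remark}
For fixed $w$, no randomness is needed. Store the $G_v$ explicitly and try the shifts $1,\dots,4w$ in turn. By \eqref{eq:inv}, the entries of $G_v$ have $O(b\tau_v)$ bits, and each node requires a bounded number of rational operations. This gives a deterministic bound $\Ot(mb)$. When $w$ grows, we do not know whether the bound of Theorem~\ref{thm:cost} can be attained deterministically.
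\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Degenerate LQR problems}

Consider the problem
$$x_{k+1}-x_k=A_kx_k+B_ku_k\quad(0\le k\le N),\qquad x_0=x_{N+1}=0,$$
with $x_k,u_k\in\R^n$ and the cost $\mathcal J=\frac12\sum_{k=0}^NW_k(x_k,u_k)$. In \cite{BB}, the matrices $B_k$ and $1+A_k$ are invertible, and $W_k(x,u)=\|u\|^2-\langle Q_kx,x\rangle$. Here the $W_k$ are arbitrary quadratic forms, and the system need not be controllable.

\begin{cor}
Suppose that $A_k$, $B_k$ and the symmetric matrices $W_k$ are integer matrices of length at most $b$. Then the index and the nullity of $\mathcal J$ on the admissible controls can be computed by a Las Vegas algorithm in $\Ot(n^\omega Nb)$ expected bit operations.
\end{cor}

\begin{proof}
Let $z$ collect $u_0,\dots,u_N$ and $x_1,\dots,x_N$. Write the constraints as $Dz=0$, where $D$ has $n(N+1)$ rows. Put $L_0=2\langle\lambda,Dz\rangle$ and $L=2\mathcal J+L_0$. Group $x_k$ and $u_k$ with the multiplier of the $k$-th equation. Then both forms are block tridiagonal with blocks of order at most $3n$, so Theorem~\ref{thm:cost} applies to them. By Lemma~\ref{lem:mult}, we have $\ind L_0=\rank D$ and
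\begin{align*}
\ind\mathcal J|_{\ker D}&=\ind L-\ind L_0,\\
\dim\ker\mathcal J|_{\ker D}&=\dim\ker L-n(N+1)+\ind L_0.\qedhere
\end{align*}
\end{proof}

\subsection{Planar matrices, spanning trees and knots}

For a matrix of order $m$ with a planar graph, nested dissection finds the absolute value of the determinant in $O(m^{\omega/2})$ field operations, see \cite{Yu}. On numbers with $\Ot(mb)$ bits this gives $\Ot(m^{\omega/2+1}b)$ bit operations, which is at least quadratic in $m$. The following bound is subquadratic whenever $\omega<3$. Its exponent is $1.69$ for $\omega=2.38$.

\begin{cor}
Let a symmetric integer matrix of order $m$ and length at most $b$ be given by its non-zero entries, and suppose that its graph is planar. Then its index, nullity and determinant can be computed by a Las Vegas algorithm in $\Ot(m^{(\omega+1)/2}b)$ expected bit operations.
\end{cor}

\begin{proof}
Recursive use of the planar separator theorem \cite{LT} gives a tree decomposition with $O(m)$ bags of size $O(\sqrt m)$, in time $\Ot(m^{3/2})$. Apply Theorem~\ref{thm:cost}.
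\end{proof}

By Kirchhoff's theorem, the spanning trees of a simple planar graph on $m$ vertices can thus be counted exactly in expected time $\Ot(m^{(\omega+1)/2})$. The same bound holds for the signature and the determinant of a knot given by a diagram with $m$ crossings. Indeed, its Goeritz matrix has a planar graph, order $O(m)$ and entries $O(m)$. The determinant of the knot is the absolute value of the determinant of this matrix, and the two signatures differ by an explicit signed count of crossings \cite{GL}.

\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, S. Baranzini and I. Beschastnyi, Index theorems for graph-parametrized optimal control problems, \emph{Nonlinearity} 36 (2023).

\bibitem{BB} S. Baranzini and I. Beschastnyi, Morse index and determinant of block Jacobi matrices via optimal control, arXiv:2212.07642 (2022).

\bibitem{BCLS} G. Berkolaiko, G. Cox, Y. Latushkin and S. Sukhtaiev, The Duistermaat index and eigenvalue interlacing for self-adjoint extensions of a symmetric operator, arXiv preprint (2023).

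\bibitem{BFS} G. Berkolaiko, J. Fillman and D. Sims, Oscillation theory for block Jacobi matrices on trees, arXiv:2612.35681 (2026).

\bibitem{BLS} S. Birmpilis, G. Labahn and A. Storjohann, A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix, \emph{J. Symbolic Comput.} 116 (2023), 146--182.

\bibitem{BH} H. L. Bodlaender and T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth, \emph{SIAM J. Comput.} 27 (1998), 1725--1746.

\bibitem{CC} Y. Chabrillac and J.-P. Crouzeix, Definiteness and semidefiniteness of quadratic forms revisited, \emph{Linear Algebra Appl.} 63 (1984), 283--292.

\bibitem{CW} D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, \emph{J. Symbolic Comput.} 9 (1990), 251--280.

\bibitem{DES} O. Do\v sl\'y, J. Elyseeva and R. \v Simon Hilscher, \emph{Symplectic Difference Systems: Oscillation and Spectral Theory}, Birkh\"auser, 2019.

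\bibitem{FHT} M. F\"urer, C. Hoppen and V. Trevisan, Efficient diagonalization of symmetric matrices associated with graphs of small treewidth, arXiv:2109.02515 (2021).

\bibitem{GL} C. McA. Gordon and R. A. Litherland, On the signature of a link, \emph{Invent. Math.} 47 (1978), 53--69.

\bibitem{IMH} O. H. Ibarra, S. Moran and R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, \emph{J. Algorithms} 3 (1982), 45--56.

\bibitem{LT} R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, \emph{SIAM J. Appl. Math.} 36 (1979), 177--189.

\bibitem{MP} D. Micciancio and C. Peikert, Trapdoors for lattices: simpler, tighter, faster, smaller, \emph{Proc. EUROCRYPT 2012}, 700--718.

\bibitem{SB} H. Schulz-Baldes, Reduced transfer operators for singular difference equations, arXiv:2211.05029 (2022).

\bibitem{SBU} H. Schulz-Baldes and L. Urban, Space versus energy oscillations of Pr\"ufer phases for matrix Sturm--Liouville and Jacobi operators, \emph{Electron. J. Differential Equations} 2020, No. 76.

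\bibitem{Sol} E. Solomonik, Sparse LDL, LU, and inverse butterfly factorization via tree decomposition, arXiv:2504.20305 (2025).

\bibitem{St05} A. Storjohann, The shifted number system for fast linear algebra on integer matrices, \emph{J. Complexity} 21 (2005), 609--650.

\bibitem{St09} A. Storjohann, Integer matrix rank certification, \emph{Proc. ISSAC 2009}.

\bibitem{St15} A. Storjohann, On the complexity of inverting integer and polynomial matrices, \emph{Comput. Complexity} 24 (2015), 777--821.

\bibitem{Yu} R. Yuster, Matrix sparsification for rank and determinant computations via nested dissection, \emph{Proc. FOCS 2008}.

\end{thebibliography}

\end{document}
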